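# Which Majority Votes Are Robust Memories without a Global Clock?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which majority-vote automata of range one are robust memories under asynchronous updates, in every dimension. A rule is robust exactly when it has at least three voters and they are not placed symmetrically about the updated site. Thus every synchronous memory in this family survives the removal of the global clock, including rules whose domain walls all drift one way, to which the existing continuous-time criteria do not apply. Some rules that fail under synchronous updates become robust, the simplest being the vote over one side of the $3\times3$ block. For voting regions of any range, we show that robustness is equivalent to nonlinearity of the domain-wall velocity.

---

***Introduction:*** Toom showed that local majority voting can protect a bit against weak noise of any bias [2]. Pajouheshgar, Bhardwaj, Selub and Lake [1] found all voting regions in the $3\times3$ block that do so under synchronous updates: those with no center of $\pi$-rotation symmetry. They treated asynchronous updates numerically. The distinction matters, since other automata are observed to lose their memory when the clock is removed [7]. Here we solve the asynchronous problem.

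Let $V\subset\mathbb Z^d$ be a finite set of odd size, whose elements we call *voters*. Each site $r$ carries a spin $s_r=\pm1$ and an independent rate-one Poisson clock. When the clock rings, $s_r$ is replaced by the majority of the spins on $r+V$. With probability $p$ the ring is instead *faulty*, and writes $\pm1$ with probability $(1\pm\eta)/2$.

**Definition 1** (robust and fragile rules). The rule is a *robust memory* if, starting from either uniform state on $\mathbb Z^d$,
$$\lim_{p\to0}\ \sup_{\eta,\,t}\ \mathsf P[s_0(t)\ne s_0(0)]=0.$$
It is *fragile* if, for $\eta=1$, every $p>0$ and every initial state, $\mathsf P[s_0(t)=+1]\to1$.

On a fixed time interval, the magnetization of a large torus approaches its infinite-volume mean. A robust rule therefore keeps the sign of the magnetization for a time diverging with system size, at all small $p$ and all $\eta$. This is the notion used in the supplement of [1]. A fragile rule loses the sign in bounded time at $\eta=1$.

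***The classification:*** Our main result is the following.

**Theorem 1** (asynchronous majority voters). *Let $V\subset\{-1,0,1\}^d$ have odd size. Under asynchronous updates, the majority vote on $V$ is a robust memory if $|V|\ge3$ and $V\neq-V$. Otherwise it is fragile.*

Under synchronous updates, inversion symmetry about any point destroys the memory (see [1] for $d=2$, and Sec. V for all $d$). With three or more voters and asynchronous updates, only symmetry about the updated site does so. Table I gives the planar case.

| Voting region | Number | Robust, sync. [1] | Robust, async. |
|---|---|---|---|
| $V=-V$ | 16 | no | no |
| one off-center voter | 8 | no | no |
| a side of the block | 4 | no | **yes** |
| other drifting rules, listed below | 28 | yes | **yes** |
| all remaining regions | 200 | yes | yes |

*Table I. The 256 majority votes on the $3\times3$ block. The last row satisfies the shrinker condition discussed below, so the new planar memories are those in bold.*

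***Domain-wall velocities:*** For a linear form $\ell$ on $\mathbb R^d$, let $m(\ell)$ be the median of $\ell$ over $V$. This is the synchronous velocity of a flat wall normal to $\ell$.

To define its asynchronous counterpart, start from real heights $h^\ell_0(r)=\ell(r)$. At each ring of $r$, replace its height by the median of the heights on $r+V$. Every level set $\{h^\ell_t\ge\theta\}$ then evolves by the noiseless majority rule; this is the median coupling used in [11]. We show that $h_t^\ell(0)/t$ converges to a constant $v(\ell)$.

**Theorem 2** (velocity criterion). *Let $V\subset\mathbb Z^d$ be any finite set of odd size. The asynchronous majority vote on $V$ is a robust memory if $v$ is not a linear function of $\ell$, and is fragile if it is.*

Half-space velocities are a standard tool for random threshold growth [10]. Swart, Szabó and Toninelli proposed that effective velocities should govern the stability of random monotone automata [6]. Since $v$ is not explicit, the main task in proving Theorem 1 is to rule out accidental linearity.

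***Drifting rules:*** The continuous-time criteria of Gray [3] and of Chakraborty and Lee [4] confine a minority domain between walls that never retreat. In our setting this is the *shrinker* condition of [6]: there are forms with $\sum_i\ell_i=0$ such that all $m(\ell_i)\ge0$ and at least one is positive.

Call $V$ *drifting* if $\operatorname{sgn}m(\ell)=\operatorname{sgn}\ell(u)$ for all $\ell$ and some fixed $u\ne0$. Such a rule is never a shrinker. The following regions and their rotations give 32 planar examples:

- $u=(1,0)$ together with $\{(1,1),(0,-1)\}$, $\{(0,1),(1,-1)\}$, $\{(1,\pm1)\}$, or $\{(1,\pm1),(0,\pm1)\}$;
- $u=(1,1)$ together with $\{(1,0),(0,1)\}$, $\{(1,0),(-1,1)\}$, $\{(0,1),(1,-1)\}$, or $\{(1,0),(0,1),\pm(1,-1)\}$.

They drift because the voters other than $u$ split into pairs, with $u$ a positive combination of each pair.

For 28 of them, the steps of a tilted wall obstruct one another. A comparison with a line of queues shows that, at one slope, the steps move at no more than $7/8$ of the speed of an isolated step. Hence $v$ is nonlinear. This class includes the shifted Toom rule, which was reported in [1] not to erode domains linearly under asynchronous updates with biased noise. It is nevertheless robust when the noise is weak enough.

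***Memory from asynchrony:*** The other four are rotations of the *side rule* $V=\{(1,-1),(1,0),(1,1)\}$. Synchronously this is a one-dimensional symmetric vote followed by a translation, and it is not a memory. Asynchronously, we prove that a flat wall moves strictly faster than an isolated step. The effect comes from the skewness of the waiting times: the median of three unit exponentials has mean $5/6$. Gray had already argued that asynchrony can stabilize a non-eroder ([3, Examples 18.3.5–6], as described in [5]).

***Outlook:*** For longer-range regions, Theorem 2 applies, but we have no explicit list of the regions with linear $v$. The proofs give no useful numerical thresholds. They also say nothing about fragile rules at $|\eta|<1$.

---

# Supplementary information

### Contents

- Section I constructs the velocity $v$, with estimates uniform in the direction.
- Section II proves Theorem 2.
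- Section III bounds the velocity of walls whose steps obstruct one another.
- Section IV treats the side rule.
- Section V proves Theorem 1 and records its synchronous counterpart.

Distances are in the sup norm. The constants $c,C>0$ may change from line to line. They may depend on $V$ and on a fixed $\varepsilon$ or $p$, but never on $\ell$, $t$ or $n$.

## I. Domain-wall velocities

**Definition 2** (chains). A *chain* from $(r,t)$ follows the site $r$ backwards in time to its latest ring, jumps to a site of $r+V$, and repeats this until time $0$.

Along a prescribed sequence of jumps, the waiting times are independent unit exponentials. There are $|V|^n$ sequences of $n$ jumps. A Chernoff bound therefore gives constants $c_0,C_0>0$ such that, with probability at least $1-Ce^{-ct}$, every chain from $(r,t)$ makes between $c_0t$ and $C_0t$ jumps and stays within distance $C_0t$ of $r$. We then call $(r,t)$ *regular*. This event depends only on the clocks within that distance.

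The median is monotone and commutes with adding a constant. Induction along chains gives two facts.

**(F1)** If $m(\ell)\geq 0$, then $h^\ell_t(r)-\ell(r)$ lies between $m(\ell)$ times the smallest and $m(\ell)$ times the largest number of jumps of a chain from $(r,t)$.

**(F2)** Suppose $(r,t)$ is regular and $h^\ell_t(r)\ge\theta$. If the initial spins are $+1$ at all sites within $C_0t$ of $r$ where $\ell\ge\theta$, then the noiseless dynamics has $s_r(t)=+1$.

When $m(\ell)=1$, let $T_n(r)$ be the first time at which $h^\ell_t(r)\ge\ell(r)+n$. Its law does not depend on $r$; write $\tau_n$ for its mean. By (F1), $\tau_n\le Cn$ for $n\ge1$, and $\tau_n\ge cn$ for large $n$.

The next lemma is an exponential version of Aldous's variance bound [9].

**Lemma 1** (concentration). *If $m(\ell)=1$, then $h_t^\ell$ is nondecreasing in $t$, and*
$$\mathsf P\big[|T_n-\tau_n|\ge y\big]\le2e^{-c\min(y,\,y^2/n)}.\tag{S1}$$

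*Proof.* Let $\mathcal A(S)$ be the set of sites with a majority of their voters in $S$. Every initial level set satisfies $S\subset\mathcal A(S)$. A single update of such a set produces $S'$ with
$$S\subset S'\subset\mathcal A(S)\subset\mathcal A(S').$$
Hence level sets only grow.

Put $S_t=\{h^\ell_t\ge n\}$. At first allow updates only in a large finite box $B$, so that $S_t$ is a finite Markov chain. Let $T$ be the time at which it acquires the origin, and let $g(S)$ be the mean of $T$ when starting from $S$. This is finite, since $n$ successive rounds in which every site of $B$ rings suffice.

Suppose $0\notin S$. For $x\in B\cap\mathcal A(S)\setminus S$, put $\delta_x=g(S)-g(S\cup\{x\})$. Monotonicity gives $\delta_x\ge0$. Waiting for $x$ to ring gives $\delta_x\le1$. The first-step equation for $g$ is $\sum_x\delta_x=1$. For $\theta<1$, convexity now gives
$$\sum_x\big[(1-\theta)^{\delta_x}-1\big]\le-\theta .$$
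Thus $e^{\theta t}(1-\theta)^{-g(S_t)}$, stopped at $T$, is a supermartingale, and
$$\mathsf Ee^{\theta T}\le(1-\theta)^{-\mathsf ET}.$$

As $B$ increases, $T$ decreases to $T_n(0)$, so the inequality passes to the limit. In particular $\log\mathsf Ee^{\theta(T_n-\tau_n)}\le Cn\theta^2$ for $|\theta|\le1/2$, which implies (S1). ∎

**Lemma 2** (the velocity). *There is a function $v$ with $v(\lambda\ell)=\lambda v(\ell)$ for all real $\lambda$, and with $\operatorname{sgn}v=\operatorname{sgn}m$, such that for each $\varepsilon>0$,*
$$\mathsf P\big[\,|h_t^\ell(r)-\ell(r)-tv(\ell)|>\varepsilon t|v(\ell)|\,\big]\le Ce^{-ct}.\tag{S2}$$
*If $m(\ell)=1$ and $n\ge2$, then*
$$|\tau_n-n/v(\ell)|\le C\sqrt{n\log n}.\tag{S3}$$

*Proof.* If $m(\ell)=0$, the heights never change, and we set $v(\ell)=0$. Since $h^{\lambda\ell}=\lambda h^\ell$, it remains to treat $m(\ell)=1$.

Let $n=a+b$ with $a,b\ge1$, and let $y=A\sqrt{n\log n}$ with $A$ a large constant. By (S1), the following events hold together with probability tending to one as $n\to\infty$.

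- At time $\tau_a+y$, we have $h\ge\ell+a$ within distance $n^2$ of the origin.
- Heights restarted from $\ell$ at that time reach $b$ at the origin within a further time $\tau_b+y$.
- The chains from the origin across this second interval stay within distance $n^2$.

On these events $T_n\le\tau_a+\tau_b+2y$. The same argument with reversed inequalities and the times $(\tau_a-y)_+$, $(\tau_b-y)_+$ gives $T_n\ge\tau_a+\tau_b-2y$. Applying (S1) to $T_n$, and enlarging the constant to cover small $n$, we obtain
$$|\tau_{a+b}-\tau_a-\tau_b|\le C\sqrt{n\log n}.$$

Summing over doublings shows that $\lim_k2^{-k}\tau_{2^kn}$ exists and, for $n\ge 2$, lies within $C\sqrt{n\log n}$ of $\tau_n$. The limit is additive in $n$, so it equals $\mu n$ with $c\le\mu\le C$. Set $v(\ell)=1/\mu$. This proves (S3).

Finally, $\{h_t^\ell(r)\ge\ell(r)+n\}=\{T_n(r)\le t\}$, so (S1) and (S3) imply (S2). ∎

Uniformity in $\ell$ lets us pass to subspaces.

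**Lemma 3** (steep walls). *Suppose the form $\ell'$ is positive and negative on equally many voters, and let $V'=V\cap\ker\ell'$. Then $v_V(\ell+K\ell')\to v_{V'}(\ell)$ as $K\to\infty$.*

*Proof.* For large $K$ we have $m_V(\ell+K\ell')=m_{V'}(\ell)$. If this is zero, both velocities vanish. Otherwise rescale it to one.

Fix the clocks and a time $t$. Chains from $\{0\}\times[0,t]$ visit finitely many sites. Let $h'$ denote the heights of the rule $V'$ started from $\ell$. For large $K$, induction along these chains gives
$$h^{\ell+K\ell'}=K\ell'+h'.$$
Indeed, at each update the voters outside $V'$ supply equally many values above and below all the values supplied by $V'$.

The times $T_n(0)$ for the two rules therefore agree for all large $K$, almost surely. By (S1) their means converge. Now use (S3) and let $n\to\infty$. ∎

## II. Robustness and fragility

### A. A nonlinear velocity gives a memory

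We coarse-grain to a synchronous automaton, following [3, 4, 8].

**Theorem 3** (Toom [2]; in this form, [4, Lemma 1]). *Let $\Psi$ be a monotone finite-range automaton on $\{0,1\}^{\mathbb Z^d}$ that erases every finite set of 1s in finitely many steps. Let $\xi^0=0$ and $\xi^{n}=\Psi(\xi^{n-1})\vee e^n$. Suppose that $e$ equals $1$ throughout any given finite space-time set $I$ with probability at most $q^{|I|}$. Then $\sup_{n,z}\mathsf P[\xi^n_z=1]$ is bounded by a function of $q$ that vanishes as $q\to0$.*

Suppose $v$ is not linear. Being homogeneous, it is not additive. Being odd, it then admits forms with
$$\ell_1+\ell_2+\ell_3=0,\qquad \sum_iv(\ell_i)>0.$$
Choose $b_i<v(\ell_i)$ with $\sum_ib_i>0$. Choose $K$ so large that the numbers $\beta_i=Kb_i-\|\ell_i\|_1$ have positive sum. Define
$$Z_i=\{z\in\mathbb Z^d:|z|\le C_0K+1,\ \ell_i(z)\ge\beta_i\},\qquad \Psi(\xi)_z=\bigwedge_{i=1}^3\ \bigvee_{z'\in Z_i}\xi_{z+z'}.$$
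For a nonempty finite set of 1s, the quantity $\sum_i\max\{\ell_i(z):\xi_z=1\}$ is nonnegative. Each step of $\Psi$ lowers it by at least $\sum_i\beta_i$. Hence $\Psi$ erases finite sets.

Divide space into cubes $Q_z=Hz+[0,H)^d$, and time into slabs of length $t=KH$. Restart the heights at the beginning of each slab. Call a cube *good* in a slab if:

- $(r,t)$ is regular and $h_t^{\ell_i}(r)\ge\ell_i(r)+b_it$, for every $r$ in the cube and every $i$;
- no ring within distance $C_0t$ of the cube is faulty during the slab.

Suppose a good cube $Q_z$ contains a $-1$ spin at the end of the slab. By (F2), for each $i$ there was a $-1$ spin at its beginning in some $Q_{z+z'}$ with $z'\in Z_i$. Starting from all $+1$, the cubes containing a $-1$ spin are therefore dominated by $\xi$, with $e$ the indicator of bad cubes.

By (S2), the probability $\delta$ of a bad cube can be made arbitrarily small by taking $H$ large and then $p$ small. The range of dependence, measured in cubes, does not depend on $H$. Any set $I$ thus contains at least $|I|/D$ cubes with independent statuses, for a fixed $D$. Theorem 3 applies with $q=\delta^{1/D}$.

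To cover all observation times, extend the dynamics to negative times without faults and shift the slabs. Spin-flip symmetry handles the other uniform state. This proves the first half of Theorem 2. ∎

### B. A linear velocity gives none

We use a quantitative form of Toom's construction of persistent islands [2].

**Lemma 4** (islands). *Let $D\subset[-\rho,\rho]^d$ be finite, and put $\Lambda=1+(d+1)\rho|D|^{d+1}$. There is a set $S$ with $[-1,1]^d\subset S\subset[-\Lambda,\Lambda]^d$ such that, for each $q\in S$, some linear form is strictly negative on $\{z\in D:q+z\notin S\}$.*

*Proof.* For each $Z\subset D$ with $|Z|\le d+1$ and $0\in\operatorname{conv}Z$, put
$$S_Z=\Big\{-\sum_{z\in Z}\mu_zz\ :\ \mu_z\ge0,\ \sum_z\mu_z\le d+1\Big\}.$$
By adding a multiple of a convex representation of $0$, we can write any point of $S_Z$ with $\sum_z\mu_z=d+1$. Some $\mu_z$ is then at least one, and adding that $z$ keeps the point in $S_Z$.

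Let $S$ be the Minkowski sum of $[-1,1]^d$ and all the $S_Z$. For $q\in S$, every $q+Z$ meets $S$. By Carathéodory's theorem, $0$ lies outside the convex hull of $\{z\in D:q+z\notin S\}$. A separating form gives the claim. ∎

Now suppose $v(\ell)=\ell(w)$ for a vector $w$. Take $\eta=1$ and $0<p<1$, the case $p=1$ being trivial. Call a subset of $\mathbb R^d$ *filled* if all its lattice sites have spin $+1$.

*The case $w=0$.* Here $m\equiv0$, so no form is negative on a majority of voters. The set $S$ given by Lemma 4 with $D=V$ therefore stays filled once it is filled. Faults eventually fill it, so the rule is fragile.

*The case $w\neq0$.* We show that faults let an island travel at two different velocities. Put
$$w_1=(1-p/3)w,\qquad w_2=(1-2p/3)w.$$
The noisy process dominates two noiseless ones: the process that treats all rings as ordinary, and the process that ignores faulty rings. Their velocities are $v$ and $(1-p)v$. Use the first when $v(\ell)\ge0$ and the second when $v(\ell)<0$. Then (S2) and (F2) give the following statement.

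$(*)$ For each $\ell$, $r$ and $j\in\{1,2\}$, there is an event of probability at least $1-Ce^{-ct}$, determined by the rings within $C_0t$ of $r$, on which $s_r(t)=+1$ for every initial state that fills $\{r+z:|z|\le C_0t,\ \ell(z-tw_j)\ge0\}$.

Apply Lemma 4 to
$$D=\{z-tw_j:z\in\mathbb Z^d,\ |z|\le C_0t,\ j=1,2\}.$$
Then $\Lambda$ is bounded by a polynomial in $t$. Fix $y\in\mathbb R^d$. At each lattice site $r\in y+S$, apply $(*)$ with the form that Lemma 4 provides for $q=r-y$. The sites that $(*)$ requires to be filled all lie in $y+tw_j+S$.

Outside an event of probability $\mathrm{poly}(t)e^{-ct}$, the rings therefore carry a filled $y+tw_j+S$ to a filled $y+S$ in time $t$. Repeat this $k=\lceil\Lambda\rceil$ times. With a failure probability of the same form, a filled $y+ktw_j+S$ is carried to a filled $y+S$ in time $kt$.

Fix an observation time $t_*$. To $(a,b)\in\mathbb N_0^2$, with $a+b<\lfloor t_*/kt\rfloor$, attach the position $y=kt(aw_1+bw_2)$ and the slab of length $kt$ ending at $t_*-(a+b)kt$. Call this vertex *open* if both of its transport events occur.

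Different levels $a+b$ are independent. Within a level, positions are spaced by $ktp|w|/3$, and each event uses rings within distance $Ckt$ of its position. The range of dependence is thus bounded uniformly in $t$.

For oriented percolation with a fixed range of dependence, open paths from the origin reach every level with probability tending to one as the density of open vertices tends to one [13, Sec. 4]. Fix $t$ so that this probability exceeds $1-\varepsilon$.

Explore the levels in order, which means backwards in time. At each level, select a vertex reachable through open vertices of the preceding levels, if there is one. Conditionally on those levels, faults alone fill its copy of $S$ at the end of its slab with probability at least some $\theta>0$. If this ever happens, then $s_0(t_*)=+1$. Hence
$$\mathsf P[s_0(t_*)=-1]\le\varepsilon+(1-\theta)^{\lfloor t_*/kt\rfloor}.$$
Letting $t_*\to\infty$ and then $\varepsilon\to0$ completes the proof of Theorem 2. ∎

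## III. Walls slowed by obstruction

**Lemma 5** (queueing bound). *Let $a,u\in V$ be linearly independent. Suppose every voter has the form $ia+ju$ with integers $i,j$, and that $(|V|-1)/2$ voters satisfy $i\le-1$ and $j\le1$. If $\ell(a)=1$ and $\ell(u)=4/7$, then*
$$v(\ell)\le1/2<\ell(u).$$

*Proof.* Work on the lattice generated by $a$ and $u$, and label the site $-ka-nu$ by $(k,n)$. Its voters are at $(k-i,n-j)$, and $\ell$ takes the value $-k-4n/7$ there. Call the $(|V|-1)/2$ voters in the hypothesis *special*.

Suppose all $+1$ spins lie in a staircase $\{k\le Y_n\}$ whose steps $\omega_n=Y_n-Y_{n+1}$ belong to $\{0,1,2\}$. For a special voter, $Y_{n-j}\le Y_{n-1}\le Y_n+2$. Consider a site $(k,n)$ outside the staircase.

- If $k\ge Y_n+2$, its special voters and its voter $a$ are outside.
- If $k=Y_n+1$ and $\omega_{n-1}=0$, its special voters and its voter $u$ are outside.

In both cases its majority is $-1$. So the only outside sites that can become $+1$ are the sites $(Y_n+1,n)$ with $\omega_{n-1}\ge1$.

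Whenever such a site rings, raise $Y_n$ by one. If this makes $\omega_n=3$, also raise $Y_{n+1}$, and continue in the same way. The staircase keeps its form and still contains every $+1$ spin. The $\omega_n$ evolve as queues in series, with service rate one and capacity two. A customer arriving at a full queue passes directly to the next.

Start with $Y_0=0$ and with the staircase filled. Take the $\omega_n$ independent, equal to $0,1,2$ with probabilities $4/7,2/7,1/7$. To obtain a finite system of queues, keep only the columns $|n|\le N=\lceil t^2\rceil$. Raise $Y_{-N}$ at the times of an independent Poisson process of rate $1/2$, with the same overflow rule. Freeze all spins that have a voter outside these columns.

We now use Burke's reversibility argument [12]. A queue with Poisson input of rate $1/2$ and this initial law is stationary and reversible. Count an overflow as a simultaneous arrival and departure. Time reversal exchanges arrivals and departures, so the output is again Poisson of rate $1/2$. By induction along the queues, $Y_0(t)$ is Poisson with mean $t/2$.

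Suppose $v(\ell)>\kappa>1/2$, and take $0<\varepsilon<v(\ell)-\kappa$. Let $r=(\lfloor\kappa t\rfloor,0)$. With probability tending to one:

- the initial staircase contains all sites within $C_0t$ of $r$ where $\ell\ge\varepsilon t$, because $\mathsf E\omega_n=4/7$;
- $(r,t)$ is regular, so its chains meet no frozen spin;
- $h^\ell_t(r)\ge\varepsilon t$, by (S2).

By (F2), $s_r(t)=+1$ on these events, and so $Y_0(t)\ge\lfloor\kappa t\rfloor$. This contradicts the law of $Y_0(t)$. ∎

## IV. The side rule

**Proposition 1** (a fast wall). *For $V=\{(1,-1),(1,0),(1,1)\}$ and $\ell(x,y)=x$, we have $v(\ell)>1$.*

Let $T_y^n$ be the time at which the height of $(-n,y)$ reaches $0$. It has the law of $T_n$. By memorylessness, $T^0=0$ and
$$T^{n+1}_y=M^n_y+E^{n+1}_y,\qquad M^n_y=\operatorname{med}(T^n_{y-1},T^n_y,T^n_{y+1}),$$
where the $E^n_y$ are independent unit exponentials. The law of $T^n$ is invariant under translations and reflection in $y$.

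We will follow the larger of two adjacent medians. Suppressing $n$, put
$$N_y=\max(M_y,M_{y+1}),\qquad U_y=\min(N_{y-1},N_y).$$
Then $M_y\le U_y$ and $\max(U_y,U_{y+1})=N_y$. It follows that $U_y\ge\min(U_{y-1},U_{y+1})$, so $U$ has no strict local minimum. Define
$$\varphi(x)=1-e^{-\max(x,0)},\qquad g_y=\max(U_y,U_{y+1},U_{y+2})-U_y,$$
$$\sigma_y=\tfrac1{12}\,\varphi(U_y-U_{y-1})\,e^{-2g_y}.$$

**Lemma 6** (four-site inequality). *Let $U_{-1},U_0,U_1,U_2$ be real numbers, with neither $U_0$ nor $U_1$ a strict local minimum. Put $f_y(t)=\varphi(t-U_y)$ and*
$$G=\int f_{-1}f_2\,\big[f_0(1-f_1)+f_1(1-f_0)\big]\,dt.$$
*Then*
$$G\ge\tfrac12\big[1-\varphi(U_{-1}-U_0)-\varphi(U_2-U_1)\big]+\sigma_0.$$

*Proof.* We first omit $\sigma_0$. The claim is then symmetric under reflection, so assume $U_0\le U_1$. Raising $U_{-1}$ or $U_2$ can only decrease $G$. The hypothesis leaves two cases.

*Case $U_{-1}\le U_0$.* Raise $U_{-1}$ to $U_0$, and raise $U_2$ to $\max(U_1,U_2)$. This does not change the claimed bound, which equals $\gamma/2$ with $\gamma=e^{U_1-U_2}$. Put $\beta=e^{U_0-U_1}$ and $x=\beta\gamma\le\beta$. The substitution $w=e^{U_2-t}$ gives
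$$G=\gamma\int_0^1(1-w)(1-xw)(1+\beta-2xw)\,dw\ \ge\ \gamma\int_0^1(1-w)(1-xw)(1+x-2xw)\,dw=\frac\gamma2 .$$
The last integrand is the derivative of $-\frac12(1-w)^2(1-xw)^2$.

*Case $U_0=U_1$.* Raise both outer entries to the largest of the four entries, and write this value as $U_0-\log\gamma$. Then
$$G\ge2\gamma\int_0^1(1-w)^2(1-\gamma w)\,dw\ge\gamma/2.$$
For the original entries, $1-\gamma$ is the larger of $\varphi(U_{-1}-U_0)$ and $\varphi(U_2-U_1)$. The bound follows.

It remains to gain $\sigma_0$ when $U_{-1}<U_0$, with no assumption on the order of $U_0$ and $U_1$. Replacing $U_{-1}$ by $U_0$ preserves both the hypothesis and the bound just proved. This replacement decreases $G$ by at least
$$\int_{U_0+g_0}^\infty(f_{-1}-f_0)(1-f_0)f_1f_2\,dt\ \ge\ \varphi(U_0-U_{-1})e^{-2g_0}\int_0^1w(1-w)^2\,dw=\sigma_0 .$$
Here $w=e^{U_0+g_0-t}$, and we used $f_1,f_2\ge1-w$. ∎

**Lemma 7** (drift). $\ \mathsf EN_0^{n+1}\le\mathsf EN_0^n+1-\mathsf E\sigma^n_0$.

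*Proof.* Condition on $T^n$, and put $X_y=U_y+E^{n+1}_y\ge T^{n+1}_y$. The $X_y$ are independent, with distribution functions $f_y$. Moreover,
$$N_0^{n+1}\le W:=\max\{\operatorname{med}(X_{-1},X_0,X_1),\operatorname{med}(X_0,X_1,X_2)\}.$$
The event $W\le t$ occurs in two disjoint ways. Either $X_0,X_1\le t$, or exactly one of these is at most $t$ and $X_{-1},X_2\le t$. Therefore
$$\mathsf E[W\mid T^n]=\mathsf E[\max(X_0,X_1)\mid T^n]-G=N_0+1+\tfrac12e^{-|U_0-U_1|}-G.$$
Since $e^{-|x|}=1-\varphi(x)-\varphi(-x)$, Lemma 6 bounds this by
$$N_0+1-\sigma_0+\tfrac12\big[\varphi(U_{-1}-U_0)-\varphi(U_0-U_1)\big]+\tfrac12\big[\varphi(U_2-U_1)-\varphi(U_1-U_0)\big].$$
Both brackets have mean zero by translation invariance. ∎

We have no bound on the gradients of $U$ that is uniform in $n$, so we cannot directly bound $\mathsf E\sigma_0^n$ below by a constant. The following weaker estimate suffices.

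**Lemma 8** (accumulated gain). *For large $n$, $\ \mathsf E\sigma_0^n\ge c\log n/\sqrt n$.*

*Proof.* Call $y$ a *rise* if $U_y-U_{y-1}\ge1$. At a rise, $\sigma_y\ge ce^{-2g_y}$.

We first show that rises have positive density. Write $U=\Theta(T^n)$. The map $\Theta$ is monotone and commutes with adding constants. Its $y$th entry depends only on $T^n_{y-2},\dots,T^n_{y+2}$ and equals one of them.

Condition on $M^{n-1}$, and suppose $\Theta(M^{n-1})_5\ge\Theta(M^{n-1})_0$. If $E^n_y\le1$ for $-2\le y\le2$ and $E^n_y\ge6$ for $3\le y\le7$, then $U_5-U_0\ge5$. For the opposite order, exchange the two conditions. Thus $\mathsf P[|U_5-U_0|\ge5]\ge c$. By translation and reflection invariance, $0$ is a rise with probability at least some $c_1>0$.

Put $B=C_1\sqrt n$ and $J=\lceil16B/\log n\rceil$. By (S1), we can choose $C_1$ so that the following event has probability at least $c_1/2$:
$$0\text{ is a rise},\qquad\max(U_{2J},U_{2J+1})\le U_0+B.$$
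We claim that $\sum_{0\le y<2J}\sigma_y\ge c$ on this event.

If $y$ is a rise with $g_y\ge2$, then there is a rise $y'\in\{y+1,y+2\}$ with $U_{y'}-U_y\ge g_y/2$. Indeed, if $U_{y+1}-U_y\ge g_y-1$, take $y'=y+1$. Otherwise $U_{y+2}=U_y+g_y$, and $y'=y+2$ works.

Follow these moves from $0$. If we meet a rise with $g_y<2$ before reaching $\{2J,2J+1\}$, that single term proves the claim. Otherwise we make at least $J$ moves, and the values of $g_y$ at the first $J$ starting points sum to at most $2B$. Jensen's inequality then gives
$$\sum_{0\le y<2J}\sigma_y\ge cJe^{-4B/J}\ge cJn^{-1/4}\ge c.$$
This proves the claim. Taking expectations yields $2J\,\mathsf E\sigma_0^n\ge c$. ∎

*Proof of Proposition 1.* Lemmas 7 and 8 give, for large $n$,
$$\mathsf EN_0^n\le n-c\sqrt n\,\log n.$$
On the other hand, $N^n_0$ is one of $T^n_{-1},\dots,T^n_2$. By (S1) and (S3),
$$\mathsf EN_0^n\ge\tau_n-C\sqrt n\ge n/v(\ell)-C\sqrt{n\log n}.$$
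Since $\log n$ grows faster than $\sqrt{\log n}$, these bounds are incompatible with $v(\ell)\le1$. ∎

## V. Classification of voting regions

Call $V$ *balanced* about $x\in V$ if every line through $x$ has equally many voters on its two open rays. In statistics this is called angular symmetry, and the next lemma is a special case of its known characterization [14].

**Lemma 9** (linear medians). *We have $m(\ell)=\ell(x)$ for all $\ell$ if and only if $x\in V$ and $V$ is balanced about $x$. For $V\subset\{-1,0,1\}^d$, this is equivalent to $V=2x-V$.*

*Proof.* Balance clearly gives $m(\ell)=\ell(x)$. Conversely, suppose this identity holds. A generic $\ell$ shows that $x\in V$.

Given a line through $x$, choose $\ell'$ constant on it and different from $\ell'(x)$ at every voter off it. Choose $\ell$ nonconstant on the line. For small $\varepsilon$, each of the forms $\ell'\pm\varepsilon\ell$ exceeds its value at $x$ on exactly $(|V|-1)/2$ voters. Comparing the two counts shows that the two rays hold equally many voters.

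Finally, a line meets $\{-1,0,1\}^d$ in at most three points, and three such points are equally spaced. ∎

*Proof of Theorem 1.* If $V=-V$, then $v=0$. If $V=\{u\}$, there is a single chain, whose number of jumps is Poisson with mean $t$, so $v(\ell)=\ell(u)$. Both rules are fragile by Theorem 2.

Now let $|V|\ge3$ and $V\ne-V$. By Theorem 2, it suffices to derive a contradiction from $v(\ell)\equiv\ell(w)$. If $w=0$, then $m\equiv0$, which Lemma 9 excludes. So $w\neq0$.

*Step 1: $w$ is a voter.* Take any form $\ell'$ that vanishes at $w$ but at no voter off the line $\mathbb Rw$. Let $n_\pm$ count the voters where $\pm\ell'>0$. Let $n_0$ count the voters on the line, and let $n_w\le1$ count those on the open ray through $w$.

Choose $\ell$ with $\ell(w)>0$. Since $\operatorname{sgn}m=\operatorname{sgn}v$, we have
$$m(\ell'+\varepsilon\ell)>0>m(\ell'-\varepsilon\ell).$$
For small $\varepsilon$ this says $n_\pm+n_w\ge(|V|+1)/2$. Adding the two inequalities gives $2n_w\ge n_0+1$. Therefore
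$$n_0=n_w=1,\qquad n_+=n_-.$$
Let $u$ be the voter on the line. Lemma 3 with $V'=\{u\}$ gives $w=u$.

*Step 2: reduction to the plane.* Let $\Pi$ be the plane spanned by $u$ and another voter. Choose $\ell_2$ vanishing on $\Pi$ but at no voter off $\Pi$. Choose $\ell_0$ vanishing at $u$ but not on all of $\Pi$.

Step 1 applies to both $\ell_2+\varepsilon\ell_0$ and $\ell_2-\varepsilon\ell_0$. Adding and subtracting the resulting equalities shows that $\ell_2$ splits the voters off $\Pi$ evenly, and that $\mathbb Ru$ splits the other voters in $\Pi$ evenly. By Lemma 3, the set $V'=V\cap\Pi$ satisfies
$$v_{V'}(\ell)=\ell(u)\quad\text{for all }\ell.\tag{S4}$$

Some projection onto two coordinates is injective on $\Pi$. It preserves the dynamics on the lattice generated by $V'$. We may therefore assume $V'\subset\{-1,0,1\}^2$ and, by symmetry, $u=(1,0)$ or $u=(1,1)$.

*Step 3: $u=(1,0)$.* Suppose some voter has first coordinate $\alpha\le0$. After a reflection it is $a=(\alpha,1)$. The vectors $a,u$ generate $\mathbb Z^2$. The $(|V'|-1)/2$ voters below the axis have the form
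$$(\beta,-1)=-a+(\alpha+\beta)u,\qquad\alpha+\beta\le1.$$
Lemma 5 then contradicts (S4). If there is no such voter, $V'$ is the side rule, and Proposition 1 contradicts (S4).

*Step 4: $u=(1,1)$.* Suppose $V'$ contains a vector on a coordinate axis. After exchanging coordinates if necessary, it is $a=(1,0)$ or $a=(0,-1)$. In these two cases, respectively,
$$(x,y)=(x-y)a+yu\qquad\text{or}\qquad(x,y)=(x-y)a+xu.$$
The coefficient of $u$ is always at most one, so Lemma 5 applies. If there is no such vector, then $V'=\{u,a,-a\}$ with $a=(1,-1)$, and Lemma 5 applies again. Each case contradicts (S4). ∎

For comparison, Toom's theorem says that a nonconstant monotone rule is stable under synchronous updates exactly when some forms summing to zero have edge speeds with positive sum [5, Theorem 2 and Lemma 10]. For a majority vote the edge speed is $m$, which is odd and homogeneous, so the condition is that $m$ be nonlinear.

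By Lemma 9, a finite voting region therefore gives a synchronous memory exactly when it is balanced about none of its points. Together with Theorem 1, this shows that at range one, in every dimension, each synchronous majority memory is also an asynchronous one. The additional asynchronous memories are exactly the regions with at least three voters that are symmetric about a site other than the origin.
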